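# Under SETH, Cooper's Exponent for Exact Scoring Is Asymptotically Optimal Precisely When There Is One Binary Hidden Variable

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

This paper establishes limits on how quickly the exact Bayesian score of a belief-network structure with hidden variables can be computed. Cooper [6] sorts the $m$ cases of a database into $u$ groups, one for each observed instantiation of the Markov blanket of a hidden variable. If that variable has $\rho$ values, he obtains the score as a sum of $O(m^{u(\rho-1)})$ terms. He merges hidden variables with overlapping blankets, so that $k$ variables with $\rho_1,\dots,\rho_k$ values lead to degree $u(\rho_1\cdots\rho_k-1)$. He leaves open whether several hidden variables, or missing data, can be handled more efficiently.

We first show by convolution that any one hidden variable can be removed from the exponent, which gives degree $u\rho_1\cdots\rho_{k-1}+O(1)$ (Theorem 1). Our main results are four lower bounds. The first three assume the Strong Exponential Time Hypothesis (SETH), and the last assumes only the Exponential Time Hypothesis (ETH).

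* **Binary variables.** For a binary hidden root with $n-1$ binary children, time $m^{(1-\varepsilon)u}(nm)^{O(1)}$ is impossible, even when $u=O(\log m)$. If the root is observed in some of the cases, degree $(1-\varepsilon)u$ is impossible for every large fixed number $u$ of incomplete groups (Theorem 2).
* **One hidden variable.** The best degree for fixed $u$ is $(1+o(1))u$ as $u$ grows, whatever the number of hidden values (Theorem 3).
* **Several hidden variables.** For each fixed $u,\rho_1,\dots,\rho_{k-1}$ and all large $\rho_k$, the best degree is $u\rho_1\cdots\rho_{k-1}$, to within an absolute additive constant (Theorem 4).
* **Many binary hidden variables.** With $k$ of them, the degree cannot be $o(2^k/k^{3/2})$, even if all the cases are identical (Theorem 5). Theorem 1 gives $2^{k-1}+O(1)$ for such data.

Thus, under SETH, the coefficient of $u$ in Cooper's exponent is optimal for one binary hidden variable and can be lowered in every other situation.

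All the results use the uniform priors of [6] and concern exact, worst-case computation. The structure is part of the input, and the number of observed variables grows polynomially with $m$. In Theorems 3 to 5, an observed variable may also have $O(m)$ possible values.

## 2. Background on Exact Scoring and Lower Bounds

An *instance* consists of a structure $B_S$ on $n$ discrete variables, each with at most $r$ values, and a database $D$ of $m$ cases. Its *score* $P(D\mid B_S)$ is the likelihood integrated against independent uniform priors on the conditional distributions. An algorithm must output the score as a fraction. Algorithms are deterministic, and we count bit operations.

We define $\deg(u;\rho_1,\dots,\rho_k)$ as the infimum of the numbers $d$ for which the score can be computed in time $O(m^d)$ on all instances that have these hidden arities, at most $u$ groups, and $n,r\le m^3$. Because of the last condition, a fixed polynomial factor in $n$ and $r$ changes the degree only by an additive constant. Every $\rho_j$ is at least 2.

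ETH states that 3-SAT on $N$ variables cannot be solved in time $2^{o(N)}$. SETH states that for every $\delta>0$ there is a $\kappa$ for which $\kappa$-SAT cannot be solved in time $O(2^{(1-\delta)N})$ [10, 11].

Lin, Sturmfels and Xu [14] compute exact scores of two-component mixtures with a degree governed by the rank of the model, which grows with the number of observed variables. Kohonen and Corander [13] compute clustering posteriors in $2^m m^{O(1)}$ operations by subset convolution [3]. Theorem 1 combines their idea with Cooper's groups. Hardness is known for related quantities, including the score under selection bias [7] and marginal probabilities in latent Dirichlet allocation [15]. We know of no published lower bound on the degree as a function of $u$ and the hidden arities.

The labels in Lemma 1 are a form of orthogonal representation over a finite field [17]. The proof of Theorem 4 adapts the use of Behrend's sets [2] by Abboud, Bringmann, Hermelin and Shabtay [1], and the splitting of one long equation into several by Jansen and Rohwedder [12].

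## 3. An Example

With uniform priors, a reduction cannot choose any probabilities. It controls only the structure and the data. We therefore make use of the prime factors of the score.

Suppose a hidden value is assigned to eight cases, and a binary symptom, whose only parent is the hidden variable, is *present* in $a$ of them. These cases contribute the factor $a!\,(8-a)!/9!$.

Table 1. The factor contributed by one symptom in a class of eight cases.

| $a$ | 0 or 8 | 1 or 7 | 2 or 6 | 3 or 5 | 4 |
|---|---|---|---|---|---|
| factor | 1/9 | 1/72 | 1/252 | 1/504 | 1/630 |

The denominator is divisible by 5 only when the symptom bisects the class. With many symptoms, the terms with the highest power of 5 in their denominators are those that satisfy the most such equations. If we clear that power and reduce modulo 5, all other terms vanish.

A tight bound needs one more step. The equations must store a formula so compactly that almost every bit of every group count represents a separate Boolean variable. We construct such an encoding in Section 6.1.

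## 4. Previous Results

### 4.1 The Grouped Sum

Let the hidden variables be $h_1,\dots,h_k$. Write $[a]=\{1,\dots,a\}$ and $\Omega=[\rho_1]\times\cdots\times[\rho_k]$. Two cases are in the same group if they agree on all observed variables in the Markov blankets of the $h_j$. Let the groups have sizes $c_1,\dots,c_u$.

A *setting* is a table of nonnegative integers $Y_{g,s}$, for $g\in[u]$ and $s\in\Omega$, with $\sum_sY_{g,s}=c_g$. It records how many cases of group $g$ receive the hidden values $s$. It determines the number $N_{ijl}$ of cases in which variable $i$, of arity $r_i$, has value $l$ and its parents have instantiation $j$. With $N_{ij}=\sum_lN_{ijl}$, the results of [6, 8] give

$$P(D\mid B_S)=\sum_Y f(Y)\prod_{i=1}^nF_i(Y),\tag{1}$$

$$f(Y)=\prod_g\frac{c_g!}{\prod_sY_{g,s}!},\qquad F_i(Y)=\prod_j\frac{(r_i-1)!\,\prod_lN_{ijl}!}{(N_{ij}+r_i-1)!}.\tag{2}$$

Equation 1 remains valid if groups are subdivided. If a single variable is missing in only some cases, we group those cases, and the complete cases add constants to the counts.

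### 4.2 Results Used in the Reductions

The *sparsification lemma* [11, 4] states the following for all $\kappa$ and $\delta>0$. In time $2^{\delta N}N^{O(1)}$, a $\kappa$-CNF formula on $N$ variables can be written as a disjunction of at most $2^{\delta N}$ $\kappa$-CNF formulas on the same variables, in each of which every variable occurs in $O_{\kappa,\delta}(1)$ clauses.

Marx [16] considers constraint satisfaction with two variables per constraint. Assume ETH, and take any class of graphs of unbounded treewidth. He proves that no correct algorithm runs in time $\psi(G)\,|I|^{o(\mathrm{tw}(G)/\log \mathrm{tw}(G))}$ on the instances $I$ whose constraint graph $G$ is in the class, for any function $\psi$. The $k$-dimensional hypercube has treewidth $\Theta(2^k/\sqrt k)$ [5].

For a prime $p$, let $v_p(x)$ be the exponent of $p$ in a nonzero rational $x$. Rationals with $v_p\ge0$ can be reduced modulo $p$. By Fermat's little theorem,

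$$p^{-(p-1)v_p(x)}\,x^{p-1}\equiv1\pmod p.\tag{3}$$

We also use the fact that integer arithmetic, reduction of fractions, and polynomial multiplication take quasi-linear time.

## 5. A Method for Removing One Hidden Variable from the Exponent

Let $R=\rho_1\cdots\rho_{k-1}$, with $R=1$ if $k=1$. Any of the hidden variables may be numbered last.

**Theorem 1** The score can be computed in time $(m/u+1)^{uR}(nmrR)^{O(1)}$. Hence $\deg(u;\rho_1,\dots,\rho_k)\le uR+O(1)$, where the constant is absolute.

**Proof** Let $Y^t\in\mathbb N^{uR}$ be the part of a setting in which $h_k=t$, and let $y=\sum_tY^t$. The summand of Equation 1 has the form $G(y)\prod_tH(Y^t)$. Here $H(Y^t)$ collects

* the reciprocal factorials of the entries of $Y^t$ in $f$,
* the factorials $N_{ijt}!$ in the factor of $h_k$, and
* for each child of $h_k$, the factors for the parent instantiations with $h_k=t$.

All remaining factors depend only on $y$.

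Let $\mathcal B$ be the box of vectors $z\in\mathbb N^{uR}$ with $z_{g,s}\le c_g$. Its size is $K=\prod_g(c_g+1)^R\le(m/u+1)^{uR}$. Set $H(z)=0$ if $\sum_s z_{g,s}>c_g$ for some $g$. Let $\nu$ be the linear map that reads a vector as a mixed-radix numeral with radices $c_g+1$, and let $|z|$ be the sum of the entries. Define

$$\Phi(X,Z)=\sum_{z\in\mathcal B}H(z)X^{\nu(z)}Z^{|z|}.$$

Suppose $z\in\mathbb N^{uR}$, $y\in\mathcal B$ and $\nu(z)=\nu(y)$. Then $y$ results from $z$ by carrying, and each carry lowers the sum of the entries. So $|z|=|y|$ forces $z=y$. This is the usual device for excluding carries in subset convolution [3, 9]. It follows that

$$P(D\mid B_S)=\sum_yG(y)\,[X^{\nu(y)}Z^m]\,\Phi^{\rho_k},$$

where the sum is over those $y\in\mathcal B$ with $\sum_sy_{g,s}=c_g$ for every $g$.

The values of $H$ have the common denominator $((m+r)!)^{nm+1}$. After clearing it, all coefficients that arise have $(nmrR)^{O(1)}$ bits. Fewer than $\rho_k$ fast multiplications modulo $X^K$ and $Z^{m+1}$ therefore take time $K(nmrR)^{O(1)}$, as does tabulating $G$ and $H$. □

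The experiment in [6] has eight groups. If its hidden variable had five values, Equation 1 would have on the order of $m^{32}$ terms, whereas $K=O(m^8)$.

## 6. Lower Bounds

### 6.1 Storing a Formula in Group Counts

A *sum system* with range $c$ has unknowns $y_1,\dots,y_u\in\{0,\dots,c\}$. Each constraint has the form $\sum_{g\in A}y_g\in T$, where $A\subseteq[u]$ and $T\subseteq\{0,\dots,|A|c\}$ are listed explicitly.

We will store the Boolean variables in the digits of the unknowns. Addition mixes digits that occupy the same position. We leave a small fraction of the digits empty, in such a way that the digits needed by a clause are added only to zeros.

**Lemma 1** For all $\kappa$ and $0<\delta<1$ there is a constant $u_0$ with the following property. Take a $\kappa$-CNF formula on $N$ variables and an integer $u$ with $u_0\le u\le N/u_0$, and let $c=\lfloor2^{(1+\delta)N/u}\rfloor$. In time $2^{\delta N}cN^{O(1)}$ we can construct at most $2^{\delta N}$ sum systems, each with $u$ unknowns, range $c$ and $O(N)$ constraints, such that the formula is satisfiable if and only if one of the systems has a solution.

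**Proof** Apply the sparsification lemma, and consider one of the resulting formulas. Fix a small $\eta>0$, a positive integer $b$ with $\kappa\le2^{\eta b}$, and a prime $q\ge1/\eta$. Divide the variables into $V=\lceil N/b\rceil$ blocks of at most $b$ variables. Two blocks are *adjacent* if some clause meets both. The degrees of this graph are bounded by a constant $\Delta\ge1$.

*Labels.* Let $P$ be the number of one-dimensional subspaces, or *points*, of $\mathbb F_q^{2\Delta+1}$. There are also $P$ hyperplanes. A *label* is a pair $(a,H)$ of a point and a hyperplane with $a\not\subseteq H$. A hyperplane contains fewer than $P/q$ points, so the number of labels is $L\ge(1-\eta)P^2$. Labels $(a,H)$ and $(a',H')$ are *compatible* if $a\subseteq H'$ and $a'\subseteq H$.

Given at most $\Delta$ labels, some label is compatible with all of them. Indeed, their hyperplanes meet in dimension at least $\Delta+1$, while their points span dimension at most $\Delta$. Choose $a$ in the intersection and outside the span. Then choose $H$ containing the span and not $a$.

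*A balanced labeling.* Properly color the blocks with $\Delta+1$ colors. Give each block an independent, uniformly random ordering of the labels. Proceeding color by color, assign to each block the first label in its ordering that is compatible with the labels of its previously labeled neighbors. Adjacent blocks then have compatible labels.

The general linear group preserves compatibility and is transitive on labels, so the label of each block is uniformly distributed. That label depends only on the orderings within distance $\Delta$. It is therefore independent of the label of each other block, with $O(1)$ exceptions. If $V_\ell$ is the number of blocks with label $\ell$, it follows that

$$\mathbb E\sum_\ell(V_\ell-V/L)^2=O(V).$$

The quantity inside the expectation expands into $O(V^2)$ terms, each depending on $O(1)$ orderings. We can thus fix the orderings one at a time, in polynomial time, without increasing its conditional expectation. For large $N$, the resulting labeling has $V_\ell\le(1+\eta)V/L$ for every $\ell$.

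*The array.* Form an array with $u$ rows. Allot $\lfloor u/P\rfloor$ rows to each point, and allot

$$e=\left\lceil\frac{(1+\eta)V}{L\lfloor u/P\rfloor}\right\rceil$$

columns to each hyperplane. Put the blocks with label $(a,H)$ into distinct positions lying in the rows of $a$ and the columns of $H$. All other positions are empty.

Row $g$ describes the digits of $y_g$ in base $\kappa2^b$. We constrain $y_g$ to have a zero in each empty position and, in each occupied position, a number that encodes in binary an assignment to that block. If $u\ge P/\eta$, then

$$u\,Pe\,\log_2(\kappa2^b)\le\frac{(1+\eta)^2}{(1-\eta)^2}(N+b)+(1+\eta)bPu.$$

Choose $\eta$ small and then $u_0$ large, noting that $N\ge u_0^2$. The right side is then at most $(1+\delta)N$, so $(\kappa2^b)^{Pe}\le c$ and every row fits in the range.

*The clauses.* Let $v$ and $v'$ be distinct blocks that meet the same clause, with labels $(a,H)$ and $(a',H')$. Since $a'\subseteq H$, the position in the row of $v'$ and the column of $v$ is empty. In particular, $v$ and $v'$ are in different rows.

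Let $A$ be the set of rows of the blocks that meet the clause. Since $|A|\le\kappa$, the sum $\sum_{g\in A}y_g$ has no carries. Its digit in the column of each such block is the assignment to that block. So the sum determines whether the clause is satisfied, and we let $T$ list the sums for which it is. Each list takes time $cN^{O(1)}$ to construct. □

### 6.2 Results When All Variables Are Binary

The *naive structure* has a binary root $h$, binary children called symptoms, and no other arcs. We now generalize the example of Section 3.

**Lemma 2** Take a sum system with $u$ unknowns, range $c\ge1$ and $M\ge1$ constraints, all of whose solutions have even entries. Let

$$W=\sum_{\text{solutions }y}\ \prod_{g=1}^u\binom c{y_g}.$$

For every prime $p>uc+1$ there is a database for the naive structure, with $h$ hidden, whose score determines $W\bmod p$. It has $m=3(p-1)$, $n=O(Mp^2)$, and at most $u+\log_2p+3$ groups. The same holds for a database in which $h$ is observed outside $u+1$ of the groups. The construction and the recovery of $W\bmod p$ take time quasi-linear in the lengths of the database and the score.

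**Proof** The cases consist of

* groups $G_1,\dots,G_u$ with $c$ cases each,
* a *filler* group with $p-1-uc$ cases,
* a *reservoir* group with $p-1$ cases, and
* $p-1$ *ballast* cases, in groups of sizes $1,2,4,\dots$ and a remainder.

There are at most $\log_2p+1$ ballast groups. For each $0\le j\le p-1$, some union $B_j$ of them has exactly $j$ cases.

We specify a symptom by the set $X$ of cases in which it is present. For each constraint $(A,T)$ and each $t\in T$, list the set

$$X_{A,t}=B_{p-1+t-|A|c}\ \cup\ \bigcup_{g\in A}G_g,$$

which has $p-1+t$ cases. Let $\Lambda$ be the number of sets listed so far. Append the union $X'$ of the filler and $B_{uc}$, which has $p-1$ cases. Append also $\Lambda+1$ copies each of $B_{p-1}$ and the empty set. For each of the $3\Lambda+3$ entries of the list, create $p-1$ identical symptoms.

An assignment of values to $h$ divides the cases into two classes. Suppose a class has $a$ cases inside $X$ and $b$ outside. Its factor for the symptom $X$ is $a!\,b!/(a+b+1)!$. Since $m+1<p^2$,

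$$v_p\!\left(\frac{a!\,b!}{(a+b+1)!}\right)=\begin{cases}-1&\text{if }(a\bmod p)+(b\bmod p)\ge p-1,\\ 0&\text{otherwise.}\end{cases}\tag{4}$$

In the first event we say that the class *hits* $X$. A class whose size is $-1$ modulo $p$ hits every set, and no other class hits the empty set. A class of size $p-2$ hits nothing. A class of size $2p-2$ hits $X$ exactly when $a=b=p-1$. We count the hits of both classes over the whole list.

1. If neither size is $-1$ modulo $p$, there are at most $2(2\Lambda+2)=4\Lambda+4$ hits.
2. If the sizes are $2p-1$ and $p-2$, there are $3\Lambda+3$ hits.
3. Otherwise the sizes are $p-1$ and $2p-2$. The small class has $3\Lambda+3$ hits. The large class hits $X$ exactly when $X$ contains $|X|-(p-1)$ cases of the small class.

Consider the third situation, and let $y_g$ be the number of cases of $G_g$ in the small class. If the small class contains ballast, the large class misses $B_{p-1}$ and has at most $\Lambda+1$ hits. If it contains no ballast, the large class hits all $\Lambda+1$ copies of $B_{p-1}$. It then hits $X'$ exactly when the small class contains no filler. It hits $X_{A,t}$ exactly when $\sum_{g\in A}y_g=t$, which holds for at most one $t$ in each constraint.

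Hence there are never more than $h^*=4\Lambda+M+5$ hits. Equality holds exactly when the small class has $p-1$ cases, contains no ballast or filler, and gives a solution $y$. Each solution arises from two such settings, according to which value of $h$ names the small class. The reservoir supplies the other $p-1-\sum_gy_g$ cases of that class. For these settings,

$$f(Y)=\binom{p-1}{\sum_gy_g}\prod_g\binom c{y_g}\equiv\prod_g\binom c{y_g}\pmod p,$$

because $\binom{p-1}j\equiv(-1)^j$ and the entries of $y$ are even. The factor of the root is $\gamma=(p-1)!\,(2p-2)!/(3p-2)!$, and $v_p(\gamma)=-1$.

In every other setting there are fewer hits, $f(Y)$ is an integer, and the factor of the root has valuation at least $-1$ by Equation 4. Equations 1 and 3 now give

$$p^{(p-1)h^*}\gamma^{-1}P(D\mid B_S)\equiv2W\pmod p,$$

and $p$ is odd. If we record one fixed value of $h$ in all ballast and filler cases, one of the two settings for each solution remains, and the right side becomes $W$. □

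**Theorem 2** Assume SETH. For every $0<\varepsilon<1$ there is a constant $C$ such that the following hold for the naive structure with $n\le m^3$.

(a) If $h$ is hidden, no algorithm computes the score in time $m^{(1-\varepsilon)u}(nm)^{O(1)}$, even on databases with $u\le C\log_2m$.

(b) For every fixed $u\ge C$, no algorithm computes the score in time $O(m^{(1-\varepsilon)u})$ on databases in which $h$ is partially observed and the incomplete cases form at most $u$ groups.

**Proof** Let $\delta=\varepsilon/8$, and choose $\kappa$ so that $\kappa$-SAT has no $O(2^{(1-\delta)N})$ algorithm. Apply Lemma 1 with a number $u'$ of unknowns to be chosen below. In each system, double the range and all listed sums, and require every unknown to be even. This preserves solvability. Write $c$ for the new range.

A system is solvable exactly when its number $W$ is nonzero. Since $W\le2^{u'c}$, we can decide this by applying Lemma 2 to the first $u'c$ primes above $u'c+1$. These primes are $O(u'c\log(u'c))$. Thus every database satisfies

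$$\log_2m=(1+\delta)N/u'+O(\log N).$$

For both choices of $u'$ below, $n=O(Nm^2)$ is at most $m^3$ when $N$ is large.

For (a), take $u'=\lceil\sqrt{N/\delta}\,\rceil$. Then $\log_2m=(1+\delta+o(1))\delta u'$, so the number of groups is at most $(1+2\delta)u'\le(3/\delta)\log_2m$. The supposed algorithm would decide the formula in time

$$2^{[\delta+(1-\varepsilon)(1+2\delta)(1+\delta)]N+o(N)}\le2^{(1-3\delta)N+o(N)},$$

which is a contradiction.

For (b), take $u'=u-1$, where $u$ is large enough that $u'\ge u_0$ and $(1-\varepsilon)u\ge4$. The total time, including the construction of the databases, would be $2^{\delta N}c^{1+(1-\varepsilon)u}N^{O(1)}$. The coefficient of $N$ in the exponent is

$$\delta+(1+\delta)\,\frac{1+(1-\varepsilon)u}{u-1}.$$

This is less than $1-\delta$ for all large $u$, which is again a contradiction. □

### 6.3 The General Method

Observed variables with many values let us dispense with the ballast and treat any number of hidden variables.

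Call the elements of $E=[u]\times\Omega$ *cells*. A *face* is a set $A\times S$, where $A\subseteq[u]$ is nonempty and $S\subseteq\Omega$ is obtained by fixing some, all, or none of the coordinates. For a table $y$ and a set of cells $\varphi$, write $y(\varphi)=\sum_{e\in\varphi}y_e$.

A *table system* of shape $(u;\rho_1,\dots,\rho_k)$ and range $c$ asks for $y\in\{0,\dots,c\}^E$ that has prescribed group totals $\sum_sy_{g,s}=b_g\le|\Omega|c$ and satisfies $y(\varphi)\in T_\varphi$ for every face $\varphi$. The sets $T_\varphi\subseteq\{0,\dots,|\varphi|c\}$ are listed explicitly. A face that we do not mention receives the whole interval.

**Lemma 3** A table system can be decided from the scores of $|E|$ instances, each with $u$ groups, hidden arities $\rho_1,\dots,\rho_k$, $m=\Theta(c)$, $r=O(m)$ and $n=O(m^2)$. The additional time is quasi-linear in $c^3$ and the lengths of the scores. One procedure works for all shapes, and the implied constant factors depend only on the shape. In particular, if $d>\max\{3,\deg(u;\rho_1,\dots,\rho_k)\}$, then table systems of that shape can be decided in time $O(c^d)$.

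**Proof** The score treats the values of a hidden variable symmetrically, so we distinguish cells by the magnitudes of their counts. Give the cells distinct tags $\tau_e$ from $1,\beta,\dots,\beta^{|E|-1}$, where $\beta=|E|+1$. Let $Q=|E|c+1$. We represent a table $y$ by the setting $Y_e=Q\tau_e+y_e$. Accordingly, group $g$ has $c_g=Q\sum_s\tau_{g,s}+b_g$ cases, and $c<m=O(c)$.

*Tests.* A partition $\Pi$ of $[u]$ and a set $J\subseteq[k]$ determine a partition $\mathcal F(\Pi,J)$ of $E$. Its parts are the faces $A\times S$ in which $A\in\Pi$ and $S$ fixes exactly the coordinates in $J$. Define

$$U_{\Pi,J}=\bigcup_{\varphi\in\mathcal F(\Pi,J)}\bigl(Q\tau(\varphi)+T_\varphi\bigr).$$

A setting *passes* if $Y(\varphi)\in U_{\Pi,J}$ for all $\Pi$, $J$ and $\varphi\in\mathcal F(\Pi,J)$. We claim that the number of passing settings is $\prod_j\rho_j!$ times the number of solutions.

The representation of a solution passes, and it still passes after the values of each $h_j$ are permuted. The tags show that all these settings are distinct.

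Conversely, suppose $Y$ passes. The test for single cells gives $Y_e=Q\tau_{\pi(e)}+y'_e$ for some map $\pi:E\to E$, with $0\le y'_e\le c$. Any sum of the $y'_e$ is less than $Q$, so the size of group $g$ gives $\sum_s\tau_{\pi(g,s)}=\sum_s\tau_{g,s}$. By uniqueness of base-$\beta$ expansions, $\pi$ permutes the cells of each group.

The same uniqueness shows that for $\varphi\in\mathcal F(\Pi,J)$ we have $\pi(\varphi)\in\mathcal F(\Pi,J)$ and $y'(\varphi)\in T_{\pi(\varphi)}$. Taking $\Pi=\{[u]\}$ and $J=\{j\}$, we see that $\pi$ acts on the $j$th hidden coordinate by a single permutation of its values. Finally, $y_{\pi(e)}=y'_e$ defines a solution. This proves the claim.

*The network.* Take a prime $p>m+\max_j\rho_j$. For each $\Pi$, include an observed root $z_\Pi$ that records the part of $\Pi$ containing the group of the case. These roots contribute a known factor $\gamma$ that does not depend on $Y$. Let $\Pi_0$ be the partition into singletons, and give $h_j$ the parents $z_{\Pi_0},h_1,\dots,h_{j-1}$.

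A *probe* $(\Pi,J,a)$ is an $a$-valued leaf whose parents are $z_\Pi$ and the $h_j$ with $j\in J$, and which takes its first value in every case. By Equation 2, its factor is

$$\prod_{\varphi\in\mathcal F(\Pi,J)}\binom{Y(\varphi)+a-1}{a-1}^{-1}.\tag{5}$$

The product of $f(Y)$ and the factors of the hidden variables telescopes to the product, over $j$, of the factors of the probes $(\Pi_0,[j-1],\rho_j)$. These factors have valuation zero. We add $p-2$ copies of each of these probes, so that the combined product is congruent to 1 by Equation 3.

For $1\le\theta\le m$ and $0\le x\le m$, the number $\binom{x+p-\theta}{p-\theta}$ has valuation 1 if $x\ge\theta$, and 0 otherwise. For each pair $(\Pi,J)$, let $\chi$ be the indicator function of $U_{\Pi,J}$, and put

$$\mu_\theta=1+\chi(\theta)-\chi(\theta-1)\in\{0,1,2\}.$$

Add $(p-1)\mu_\theta$ copies of the probe $(\Pi,J,p-\theta+1)$ for every $\theta$. Since $\chi(0)=0$, we have $\sum_{\theta\le x}\mu_\theta=x+\chi(x)$. The counts $Y(\varphi)$ of a partition add up to $m$, so by Equation 5 these probes have total valuation

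$$-(p-1)\Bigl(m+\sum_{\varphi\in\mathcal F(\Pi,J)}\chi(Y(\varphi))\Bigr).$$

*Recovery.* Let $V=(p-1)\sum_{\Pi,J}(m+|\mathcal F(\Pi,J)|)$. After multiplication by $p^V/\gamma$, a term of Equation 1 is congruent to 1 if its setting passes, and to 0 otherwise. Since $p$ does not divide $\prod_j\rho_j!$, the score gives the number of solutions modulo $p$.

That number is at most $m^{|E|}$, so the first $|E|$ primes above $m+\max_j\rho_j$ determine it. These primes are $O(m)$ by Bertrand's postulate. Hence $r=O(m)$ and $n=O(m^2)$, and each database has $O(c^3)$ entries. □

### 6.4 Results for One Hidden Variable

**Theorem 3** Assume SETH. For every $0<\varepsilon<1$ there is a $u_1$ such that, for all $u\ge u_1$ and all $\rho\ge2$,

$$(1-\varepsilon)u\le\deg(u;\rho)\le u+O(1).$$

**Proof** The upper bound is Theorem 1. Let $\delta=\varepsilon/4$, and choose $\kappa$ so that $\kappa$-SAT has no $O(2^{(1-\delta)N})$ algorithm. Take $u_1\ge u_0$ with $(1-\varepsilon)u_1>3$.

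A sum system becomes a table system of shape $(u;\rho)$ if we identify $y_g$ with $y_{g,1}$, set $b_g=c$, and intersect the lists that belong to the same face. If $\deg(u;\rho)<(1-\varepsilon)u$, then Lemmas 1 and 3 solve $\kappa$-SAT in time

$$2^{\delta N}c^{(1-\varepsilon)u}N^{O(1)}\le2^{(1-2\delta)N}N^{O(1)},$$

which is a contradiction. □

### 6.5 Results for Multiple Hidden Variables

**Theorem 4** Assume SETH. Fix $k\ge1$ and $u,\rho_1,\dots,\rho_{k-1}$ such that $w=u\rho_1\cdots\rho_{k-1}\ge4$. For every $0<\varepsilon<1$ and all sufficiently large $\rho_k$,

$$w-\varepsilon\le\deg(u;\rho_1,\dots,\rho_k)\le w+O(1),$$

where the last constant is absolute.

**Proof** The upper bound is Theorem 1. Choose $\kappa$ so that $\kappa$-SAT has no $O(2^{(1-\varepsilon/(2w))N})$ algorithm. Choose a multiple $B\ge\kappa$ of $w$ so large that

$$(1-\varepsilon/w)(1+w\kappa/B)<1-\varepsilon/(2w).$$

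Divide the variables of a formula into $B$ blocks of $b=\lceil N/B\rceil$ bits, adding dummy variables as needed. Call each set of $\kappa$ blocks a *checker*. Every clause lies within some checker, and each block belongs to $\Delta=\binom{B-1}{\kappa-1}$ checkers.

We encode an assignment $x$ to a block by Behrend's method [2]. Cut $x$ into a vector $\xi$ of $\ell=\lceil\sqrt b\,\rceil$ integers below $2^\ell$, and put

$$\lambda(x)=\sum_{i=1}^{\ell}\xi_i(\Delta2^\ell)^{i-1}+\|\xi\|^2(\Delta2^\ell)^\ell.$$

Suppose $\lambda(x^1)+\cdots+\lambda(x^\Delta)=\Delta\lambda(x)$. The lower $\ell$ digits produce no carries, so the vectors $\xi^j$ have mean $\xi$ and mean squared length $\|\xi\|^2$. Hence $\sum_j\|\xi^j-\xi\|^2=0$, and every $x^j$ equals $x$. Let $Q=1+\kappa\Delta\max_x\lambda(x)=2^{b+O(\sqrt b)}$.

View the cells as an array with $w$ rows and with one column for each value of $h_k$. Single cells, rows and columns are all faces. Suppose $\rho_k>\binom B\kappa$. Use one column for each checker and one *slack* column, and require all other columns to be zero.

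Write the entries in base $Q$. Give each block its own *home*, which consists of a row and one of the lowest $B/w$ digit positions. Call the next $\kappa$ positions *scratch* positions. Take the range to be $c=\rho_kQ^{B/w+\kappa}$ and the group totals to be $Rc$. We impose three kinds of constraint.

1. Consider a cell in the column of a checker. If the $j$th block of that checker has its home in the row of the cell, then its home position and the $j$th scratch position of the cell hold one and the same code $\lambda(x)$. All digits of the cell not accounted for in this way are zero.
2. The scratch digits of the sum of a checker's column are codes of assignments that satisfy every clause within that checker.
3. Every row sums to $c$. If its slack entry is $y$, then every home digit of $c-y$ has the form $\Delta\lambda(x)$.

Under the first constraint, the sum of a checker's column has no carries, and its scratch digits are exactly the $\kappa$ codes chosen in that column. Similarly, each home digit of $c-y$ is the sum of the $\Delta$ codes chosen for the corresponding block. The third constraint makes these codes equal, and the second then says that the common assignment satisfies the formula. Conversely, a satisfying assignment fills the checker columns, and the slack entries complete the rows.

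The system is constructed in time $cN^{O(1)}$, and $c=2^{(1/w+\kappa/B)N+o(N)}$. If the degree were less than $w-\varepsilon$, Lemma 3 would decide the formula in time $O(c^{w-\varepsilon})$. This contradicts the choice of $\kappa$ and $B$. □

**Theorem 5** Assume ETH. For no function $\psi$ does an algorithm compute the score of structures with $k$ binary hidden variables in time $\psi(k)\,(nmr)^{o(2^k/k^{3/2})}$. This holds even when all cases in the database are identical.

**Proof** Take a constraint satisfaction instance whose graph is the $k$-dimensional hypercube and whose variables $x_s$ range over $\{0,\dots,Q-1\}$. Identify the vertices $s$ with the cells of shape $(1;2,\dots,2)$. Represent $x_s$ by $y_s=x_s$ at even vertices and by $y_s=Qx_s$ at odd vertices. Constraints on single cells enforce these forms.

An edge $\{s,s'\}$ is a face, and $y_s+y_{s'}$ determines both $x_s$ and $x_{s'}$. So each edge constraint is a constraint on a face. Trying every possible total $b_1$ gives $2^kQ^2+1$ table systems of range $Q^2$, one of which is solvable exactly when the instance is. Lemma 3 decides them using databases of identical cases.

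The supposed algorithm would therefore decide the instance in time $\psi'(k)\,Q^{o(2^k/k^{3/2})}$ for some function $\psi'$. Instances on other graphs can be left to exhaustive search. For the hypercube, $\mathrm{tw}/\log\mathrm{tw}=\Theta(2^k/k^{3/2})$, so this contradicts Marx's theorem. □

## 7. Extensions and Open Problems

The score of a structure on the observed variables alone is a single product of factorials. With known positive structure priors, the bounds for hidden variables therefore also apply to the exact posterior odds against such a structure. This is the hypothesis-testing task emphasized in [6].

Our bounds do not cover a completely hidden variable when $u$ and $r$ are both constant. Theorem 2(a) lets $u$ grow logarithmically, Theorem 2(b) uses complete cases, and Theorem 3 lets $r$ grow. When both are constant, the children of the hidden variable fall into a bounded number of types. The difficult part of the score is then specified by $O(\log nm)$ bits, which is too few to record the formulas used here. Our bounds also do not apply to one fixed structure, and they do not exclude fast approximation.

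Theorem 4 requires one hidden variable to have many values. For small arities a gap remains. With two binary hidden variables, Theorem 1 lowers Cooper's degree from $3u$ to $2u+O(1)$, and we do not know whether the coefficient 2 is optimal. With $k$ binary hidden variables and one group, Theorems 1 and 5 differ by a factor of order $k^{3/2}$ in the degree.
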